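# Active Level Set Estimation for Rare Superlevel Sets with Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of level set estimation, the superlevel set is a union of small components scattered over a large search space. We determine the sample complexity of this problem for a stationary Gaussian process and a high threshold $h$. Let $V$ be the volume of the search space and $m$ the expected volume of the superlevel set. Classifying the whole space costs as many adaptive queries as there are points in the smallest *fixed* design that explains a fraction $\log m/\log V$ of the prior variance everywhere. In particular, rarer sets are cheaper to find. For Matérn and squared exponential kernels we also determine the exact limit of the best F1-score as a function of the budget. It is governed by the largest fraction of space that equal balls of a given density can cover. The least-confidence rule C2LSE is within a constant factor of these optimal budgets, and an initial design makes it optimal to first order. At the same budget, the F1-score of every passive design tends to zero. So does that of the Straddle heuristic whenever its multiplier lies outside $(1\pm\eta)h$.

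## 1 Introduction

Level set estimation (LSE) asks where an expensive black-box function exceeds a threshold. Often the set of interest is rare, as with defects on a wafer or the operating conditions under which a system fails. The learner must then discover many small components before it can trace their boundaries.

Ngo et al. (2023) met this situation when testing C2LSE, their algorithm for continuous search spaces. It gained little over other methods on balanced problems. It gained much in F1-score when the superlevel set was small and disconnected, and they attributed this to competitors remaining at boundaries already found. Their theory does not distinguish the two situations. It requires $T/\gamma_T\gtrsim\beta^2/\epsilon^2$, where $T$ is the budget, $\gamma_T$ the maximum information gain, $\beta$ the confidence multiplier and $\epsilon$ the tolerance. Maximum-variance sampling, which ignores the observations, obeys the same bound. We ask how many queries a rare superlevel set really requires, and which sampling rules achieve that number.

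**Related Works**

Straddle was introduced by Bryan et al. (2005). Gotovos et al. (2013) and Bogunovic et al. (2016) proved information-gain bounds on finite domains, and Ishibashi et al. (2025) gave a stopping rule there. The C2LSE criterion is a truncated reciprocal of the U function of Echard et al. (2011). In our setting $\gamma_T\gtrsim\min(T,V)$, and a union bound over the domain takes $\beta^2\gtrsim h^2$. Information-gain guarantees therefore begin only at $T\gtrsim h^2V/\epsilon^2$. We show that the true complexity is $O(V)$, is often $o(V)$, and does not depend on $\epsilon$ to first order.

Shekhar and Javidi (2019), Bachoc et al. (2021) and Zheng et al. (2026) obtain rates on a fixed continuous domain as the tolerance shrinks. Mason et al. (2022) give instance-dependent bounds on finite sets. In the linear case these are optimal up to factors that include the logarithm of the domain size. Such a factor is of order $h^2$ here.

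The closest precedent is sparse recovery with *independent* coordinates (Haupt et al., 2011; Castro, 2014; Malloy and Nowak, 2014). There, sequential testing reduces the cost per coordinate from the logarithm of the dimension to the logarithm of the sparsity. We borrow the principle of screening everything and following up on the survivors. In a correlated field, however, one query screens a whole neighbourhood, so the cost depends on geometry, and a greedy rule couples all locations through its posterior. The link between maximum-variance design and covering under weak correlation goes back to Johnson et al. (1990).

Our contributions are as follows:

- We reduce adaptive $\epsilon$-accurate classification of the whole continuous space to a non-adaptive design problem, with a lower bound for all algorithms (Theorem 1).
- We find the exact limiting trade-off between budget and F1-score (Theorem 2).
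- For both criteria, we prove that the C2LSE sampling rule is optimal up to a constant factor, and to first order after an initial design.
- We separate C2LSE from passive sampling and from Straddle by unbounded factors (Theorem 3).

## 2 Background

**Gaussian Process.** Let $f$ be a centred Gaussian process on $\mathbb R^d$ with continuous paths and kernel $k(x,y)=\kappa(\|x-y\|)$, where $\kappa(0)=1$. We always assume:

**(K)** $\kappa$ is positive and strictly decreasing, $1-\kappa(r)\le Cr^{2\zeta}$ for some $\zeta>0$, and $r^q\kappa(r)$ is nonincreasing on $[r_0,\infty)$ for some $q>d$ and $r_0>0$.

Some results also use:

**(E)** $-\log\kappa(r)\sim br^\alpha$ as $r\to\infty$, for some $b,\alpha>0$.

All Matérn kernels ($\alpha=1$) and the squared exponential kernel ($\alpha=2$) satisfy both. Integrable rational quadratic kernels satisfy (K).

A query at $x_t$ returns $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Let $\mathcal F_t$ be generated by the first $t$ observations and the algorithm's random seed. An algorithm chooses $x_{t+1}$ measurably from $\mathcal F_t$. The posterior is Gaussian, with mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2$. We call $v_t=1-\sigma_t^2$ the *explained variance*. The update formulas are

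$$\mu_t(x)=\sum_{j\le t}g_j(x)\xi_j,\qquad k_t(x,y)=k(x,y)-\sum_{j\le t}g_j(x)g_j(y),\qquad g_j(x)=\frac{k_{j-1}(x,x_j)}{\sqrt{\sigma_{j-1}^2(x_j)+\sigma^2}},\tag{1}$$

where $\xi_j$ is standard normal given $\mathcal F_{j-1}$. For predictable $G_j$, put $Z_t=\sum_{j\le t}G_j\xi_j$ and $\langle Z\rangle_t=\sum_{j\le t}G_j^2$. Ville's maximal inequality gives, for $u,s,v>0$,

$$P\big(\exists t:\ uZ_t-\tfrac12u^2\langle Z\rangle_t\ge s\big)\le e^{-s},\qquad P\big(Z_T\ge s,\ \langle Z\rangle_T\le v\big)\le e^{-s^2/(2v)}.\tag{2}$$

This applies to $Z_t=\pm\mu_t(x)$, with $\langle Z\rangle_t=v_t(x)$. The standard normal tail $\Psi=1-\Phi$ satisfies

$$\Psi(z+s)\le e^{-zs-s^2/2}\,\Psi(z)\quad(z,s\ge0),\qquad \Psi(z)\sim \frac{e^{-z^2/2}}{z\sqrt{2\pi}}\quad(z\to\infty).\tag{3}$$

## 3 Proposed Method

### 3.1 Problem Statement

The search space is $S=[0,\ell]^d$ with $\ell$ an integer. It consists of $V=\ell^d$ closed unit cubes, called *cells*. Write $|\cdot|$ for volume, and set

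$$H=\{x\in S:f(x)>h\},\qquad p=\Psi(h),\qquad m=E|H|=pV,\qquad P_t(x)=P(x\in H\mid\mathcal F_t).$$

**Rare Level Set Estimation Problem.** Fix $d,\kappa,\sigma$. Let $h\to\infty$, with $V$ and $\epsilon\in(0,1]$ varying so that

$$\log m/\log h\to\infty,\qquad \log m=O(h^2),\qquad \log(1/\epsilon)=O(\log h).\tag{4}$$

Thus $H$ has large volume but fills a vanishing fraction of $S$. An example is $V\approx p^{-\gamma}$ with $\gamma>1$.

All limits refer to (4), and inequalities are asserted for large $h$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $h$ or the algorithm.

We use the two criteria of Ngo et al. (2023), one from their analysis and one from their experiments.

**Definition 1.** A partition $(\hat H,\hat L,\hat M)$ of $S$ is *$\epsilon$-accurate* if $f>h$ on all of $\hat H$, $f<h$ on all of $\hat L$, and $|f-h|\le\epsilon$ on all of $\hat M$. The *F1-score* of $\hat H$ is $F_1=2|H\cap\hat H|/(|H|+|\hat H|)$, with $0/0=0$.

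### 3.2 Algorithm

The C2LSE acquisition function is

$$a_{t+1}(x)=\frac{\sigma_t(x)}{\max(\epsilon,|\mu_t(x)-h|)}.$$

We allow an initial design and add a stopping rule.

> **Algorithm 1: C2LSE with an optional initial design**
>
> **Input:** a fixed design $X_0$ of $n_0\ge0$ points, and a fixed compact set $D\subseteq S$ (by default $D=S$).
>
> Query $X_0$. Then, for $t\ge n_0$, query $x_{t+1}\in\arg\max_{x\in D}a_{t+1}(x)$.
>
> **Output for a confidence multiplier $\beta$:** stop at $\tau=\min\{t\ge n_0:\max_Da_{t+1}<1/\beta\}$. Return $\hat H=\{\mu_\tau>h+\epsilon\}$, $\hat L=\{\mu_\tau<h-\epsilon\}$ and $\hat M=\{|\mu_\tau-h|\le\epsilon\}$.
>
> **Output for a budget $T$:** return $\hat H=\{x\in D:\mu_T(x)-\beta_0\sigma_T(x)>h\}$, for a fixed $\beta_0\ge0$.

With $n_0=0$ and $D=S$, the budget version has the sampling rule and the estimate $\hat H$ of the published algorithm.

## 4 Theoretical Analysis

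### 4.1 Preliminaries

A *design* $X$ is a finite sequence of points of $S$. Its posterior variance $\sigma_X^2=1-v_X$ does not depend on the observed values.

**Definition 2.** For $0<v<1$:

- $N(v)$ is the smallest size of a design with $v_X\ge v$ on all of $S$.
- $M(v)$ is the largest size of a design in which every point has explained variance less than $v$ given its predecessors.
- $r(v)$ is the solution of $\kappa(r)^2=v$.

**Lemma 1.** *Let $X=(x_1,\dots,x_n)$ and $I_X(x)=\sigma^{-2}\sum_ik(x,x_i)^2$.*

*(i) $\max_ik(x,x_i)^2/(1+\sigma^2)\le v_X(x)\le I_X(x)/(1+I_X(x))$, and $\int I_X\le Cn$.*

*(ii) $|\sigma_X(x)-\sigma_X(y)|\le C\|x-y\|^\zeta$.*

*(iii) For $0<s\le1$, each cell contains at most $Cs^{-2-d/\zeta}$ terms $x_i$ whose posterior standard deviation given their predecessors is at least $s$.*

*(iv) For $R\ge r_0$, $\ |\{x:\operatorname{dist}(x,X)>R,\ v_X(x)\ge v\}|\le CnR^d\kappa(R)^2/v$.*

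*Proof.* (i) The lower bound uses one observation only. Let $K$ be the Gram matrix and $\mathbf k=(k(x,x_i))_i$. Since $K\succeq\mathbf k\mathbf k^\top$, we have $v_X(x)\le\mathbf k^\top(\mathbf k\mathbf k^\top+\sigma^2I)^{-1}\mathbf k=I_X/(1+I_X)$. The integral bound follows from (K).

(ii) By the triangle inequality, the difference is at most the posterior standard deviation of $f(x)-f(y)$. This is at most the prior one.

(iii) Split the cell into $Cs^{-d/\zeta}$ pieces on which $E(f(x)-f(y))^2\le s^2/4$. If a piece contains $j$ design points, predicting by their average observation bounds the posterior standard deviation on that piece by $s/2+\sigma/\sqrt j$. This is less than $s$ once $j>4\sigma^2/s^2$.

(iv) By (K), $\int_{\|z\|>R}\kappa(\|z\|)^2dz\le CR^d\kappa(R)^2$. Now use $v_X\le I_X$ and Markov's inequality. ∎

**Definition 3.** Let $\omega_d$ be the volume of the unit ball. Consider the largest fraction of $[0,L]^d$ that can be covered by at most $\lambda L^d/\omega_d$ unit balls centred in it. Let $\Gamma_d(\lambda)$ be its limit as $L\to\infty$. Let $\theta_d$ be the sphere covering density, so that covering the whole cube takes $(\theta_d+o(1))L^d/\omega_d$ balls.

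Tiling a large cube by smaller ones shows that these limits exist, and that $\Gamma_d(\lambda)$ is also the supremum over $L$. We have $\Gamma_d(\lambda)=\lambda$ up to the sphere packing density. Also $\theta_1=1$ and $\theta_2=2\pi/\sqrt{27}$ (Kershner, 1939).

**Lemma 2.** *$\Gamma_d$ is continuous, and $\Gamma_d(\lambda)=1$ if and only if $\lambda\ge\theta_d$.*

*Proof.* The function is nondecreasing. Keeping a random fraction $u$ of the balls gives $\Gamma_d(u\lambda)\ge u\Gamma_d(\lambda)$. It is therefore continuous, and so equals one on $[\theta_d,\infty)$.

Conversely, suppose that balls of density $\lambda$ leave volume $o(L^d)$ uncovered, and fix $\delta\in(0,1)$. Take a maximal $2\delta$-separated subset of the points of the cube farther than $1+\delta$ from every centre. The $\delta$-balls around its points are disjoint and uncovered, so it has $o(L^d)$ points. Adding these as centres gives a covering of radius $1+\delta$. Hence $\lambda(1+\delta)^d\ge\theta_d$ for every $\delta$. ∎

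**Lemma 3.** *For $ch^{-2}\le v\le1-c$,*
$$N(v)\asymp M(v)\asymp V/r(v)^d,\qquad N(v)\gtrsim vV.$$
*Changing $v$ by a bounded factor within this range changes $r(v)$ by a bounded factor. If (E) holds and $v\to0$, then $r(v)\sim(\log(1/v)/2b)^{1/\alpha}$ and*
$$N(v)\sim\frac{\theta_dV}{\omega_dr(v)^d},\qquad M(v)\le\frac{(2^d+o(1))V}{\omega_dr(v)^d}.$$

*Proof.* A design attaining $M(v)$ cannot be extended, so $N(v)\le M(v)$. Lemma 1(i) gives $vV\le CN(v)$, and Lemma 1(iii) gives $M(v)\le CV$. This settles the case of $v$ bounded below.

For small $v$ and $u\ge1$, (K) gives $r(v/u^{2q})\le u\,r(v)$. This proves the claim about $r$ and shows that $r(v)\le h^C=o(\ell)$. Put $r'=r((1+\sigma^2)v)$. By Lemma 1(i), the points counted by $M(v)$ are $r'$-separated, so comparing volumes gives $M(v)\le(2^d+o(1))V/(\omega_dr'^d)$. Lemma 1(iv) with $R=r(v)$ gives $V\le CN(v)r(v)^d$.

Under (E), the formula for $r(v)$ is immediate, and $r'\sim r(v)$. The centres of a covering of radius $r'$ give $v_X\ge v$ everywhere, which bounds $N(v)$ from above. For $R=(1+\delta)r(v)$ we have $\kappa(R)^2=o(v)$. By Lemma 1(iv), the $R$-balls around a design attaining $N(v)$ then cover all but $o(V)$ of $S$. Lemma 2 gives $N(v)\omega_dR^d/V\ge\theta_d-o(1)$. Let $\delta\downarrow0$. ∎

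Fix a constant $B\ge4$ with $h^{4-B}\le\epsilon$. The following net is used only in the proofs.

**Lemma 4.** *There is a constant $A$ such that each cell has a net of at most $h^A$ points, with nearest-point map $x\mapsto[x]$, satisfying $|\sigma_X(x)-\sigma_X([x])|\le h^{-B}$ for all designs $X$. Under any algorithm, each cell is **regular** with probability at least $1-4e^{-h^3}$. This means that, for all $t$ and all $x$ in the cell,*
$$|f(x)-f([x])|\le h^{-B},\qquad|\mu_t(x)-\mu_t([x])|\le h^{-B}.$$

*Proof.* Take a grid whose mesh is a sufficiently large negative power of $h$. Lemma 1(ii) gives the first claim. Let $W$ be the supremum of $|f(x)-f([x])|$ over the cell. By (K), Dudley's bound and Gaussian concentration (Adler and Taylor, 2007), the power can be chosen so that $E\exp(h^{B+3}W)\le2$. Markov's inequality then handles $f$. Since $|\mu_t(x)-\mu_t([x])|\le E[W\mid\mathcal F_t]$, Jensen's inequality and Ville's inequality for $E[\exp(h^{B+3}W)\mid\mathcal F_t]$ handle all $\mu_t$ at once. ∎

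As $\log V=O(h^2)$, all cells are regular with probability tending to one.

**Lemma 5.** *If $U\subseteq S$ is $\mathcal F_t$-measurable and $\sigma_t\ge c$ on $U$, then $\operatorname{Var}(|H\cap U|\mid\mathcal F_t)\le C\int_UP_t$. In particular, $|H\cap D|/m-|D|/V\to0$ in $L^2$ for deterministic $D\subseteq S$.*

*Proof.* Work conditionally on $\mathcal F_t$. Let $Y_x=(f(x)-\mu_t(x))/\sigma_t(x)$, with correlation $\varrho(x,y)$. Expand $\mathbf 1\{x\in H\}=\sum_nb_n(x)\mathrm{He}_n(Y_x)$ in orthonormal Hermite polynomials, so that $\sum_nb_n(x)^2=P_t(x)$. The variance equals
$$\sum_{n\ge1}\iint_{U^2}b_n(x)b_n(y)\varrho(x,y)^n\,dx\,dy=\sum_{n\ge1}E\iint_{U^2}\phi_n(x)\phi_n(y)k_t(x,y)\,dx\,dy,$$
where $\phi_n(x)=b_n(x)\mathrm{He}_{n-1}(Y_x)/\sigma_t(x)$. Now $k_t\preceq k$, and convolution with the integrable kernel $k$ is bounded on $L^2$. The $n$th term is therefore at most $C\int_Ub_n^2$. Sum over $n$. The last claim is the case $t=0$, since $m\to\infty$. ∎

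### 4.2 Theoretical results

The main property of C2LSE is that it almost never returns to a location once enough variance has been explained there. This holds even when the required amount tends to zero.

**Lemma 6.** *Let $h<\beta\le Ch$ and $\bar v=1-h^2/\beta^2$, and suppose that $h^2\bar v/\log h\to\infty$. Fix $\delta\in(0,1]$ with $(1+\delta)\bar v<1$. Call a query $x_{t+1}$ with $n_0\le t<\tau$ a **follow-up** if $v_t(x_{t+1})\ge(1+\delta)\bar v$. The expected number of follow-ups is $O(Vh^{-3})$. Consequently:*

*(i) if $n_0=0$, then $\tau\le M((1+\delta)\bar v)+o_P(Vh^{-2})$;*

*(ii) if $v_{X_0}\ge(1+\delta)\bar v$ on $D$, then $\tau\le n_0+o_P(Vh^{-2})$.*

*Proof.* For $n_0\le t<\tau$, the query $x=x_{t+1}$ satisfies
$$\beta\sigma_t(x)\ge\max(\epsilon,|\mu_t(x)-h|).$$
In particular $\sigma_t(x)\ge\epsilon/\beta$. By Lemma 1(iii), each cell receives at most $h^C$ such queries. This also shows that $\tau$ is bounded.

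Suppose the query is a follow-up. Put $v=v_t(x)$ and $u=\delta h/4$. Then
$$\mu_t(x)\ge h-\beta\sqrt{1-v}=\beta\big(\sqrt{1-\bar v}-\sqrt{1-v}\big)\ge\frac h2(v-\bar v)\ge uv.$$
Hence $u\mu_t(x)-u^2v/2\ge u^2\bar v/2$. If the cell is regular, it follows that
$$u\mu_t([x])-\tfrac12u^2v_t([x])\ge\tfrac12u^2\bar v-1.$$
By (2) and Lemma 4, the probability that a given cell ever receives a follow-up is at most
$$h^A\exp(1-\delta^2h^2\bar v/32)+4e^{-h^3}.$$
This decays faster than every power of $h$. Multiplying by $Vh^C$ bounds the expectation.

In case (i), each query that is not a follow-up has explained variance below $(1+\delta)\bar v$ given the earlier queries of that kind. There are at most $M((1+\delta)\bar v)$ of them. In case (ii), every query after $X_0$ is a follow-up. ∎

The critical explained variance is
$$v_*=\frac{\log m}{\log V}.$$
By (3) and (4),
$$\log V\asymp h^2,\qquad h^2v_*\asymp\log m,\qquad v_*\le1-c,\qquad(1-v_*)\log V=\tfrac12h^2+O(\log h).\tag{5}$$

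**Theorem 1.** *Assume (K) and (4), and fix a sufficiently small $\delta>0$. Put $\beta^2=2\log V+(2A+2)\log h$.*

*(a) For every algorithm that makes at most $(1-\delta)N((1-\delta)v_*)$ queries, the probability of a $2\epsilon$-accurate output tends to zero.*

*(b) Let $X_0$ attain $N((1+\delta)v_*)$. With probability tending to one, Algorithm 1 is $2\epsilon$-accurate and stops within $(1+o(1))N((1+\delta)v_*)$ queries.*

*(c) Let $X_0$ be empty. With probability tending to one, Algorithm 1 is $2\epsilon$-accurate and stops within $CN(v_*)$ queries.*

*All three budgets are of order $V/r(v_*)^d$.*

*Proof.* The last sentence follows from Lemma 3.

**Stopping time in (b) and (c).** By (5), $\bar v=v_*+O(h^{-2}\log h)=(1+o(1))v_*$. Apply Lemma 6 with $\delta/2$ in place of $\delta$. By Lemma 3, $Vh^{-2}\le CN(v_*)$ and $M((1+\delta)v_*)\le CN(v_*)$. Both bounds follow.

**Accuracy in (b) and (c).** Condition on $\mathcal F_\tau$. The probability that $|f-\mu_\tau|>(\beta-1/\beta)\sigma_\tau$ at some net point is at most $2Vh^Ae^{1-\beta^2/2}=2e/h$. Suppose that this does not happen and that all cells are regular. Put $\Delta=\max(\epsilon,|\mu_\tau-h|)$. The stopping rule gives $\beta\sigma_\tau<\Delta$, so for every $x\in S$,
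$$|f(x)-\mu_\tau(x)|<(1-\beta^{-2})\Delta(x)+(\beta+2)h^{-B}\le\Delta(x).$$
The last step uses $\Delta\ge\epsilon\ge h^{4-B}$ and $\beta=O(h)$. Thus $f>h$ on $\hat H$, $f<h$ on $\hat L$, and $|f-h|\le2\epsilon$ on $\hat M$.

**Proof of (a).** We may assume that exactly $T=\lfloor(1-\delta)N(v')\rfloor$ queries are made, where $v'=(1-\delta)v_*$. Put $v''=(1-\delta/2)v_*$. We find a large, poorly explained region, and show that it contains part of $H$ although each of its points is unlikely to be near the threshold.

Call a cell *deficient* if $v_T<v'$ somewhere in it. Extend the realized design by repeatedly adding a point whose explained variance is below $v'$. By Lemma 1(iii), this ends after at most $C$ additions per deficient cell. The extended design has at least $N(v')$ points. Hence there are at least $\delta N(v')/C\ge cVh^{-2}$ deficient cells.

Since $v''-v'\ge ch^{-2}$, Lemma 1(ii) shows that $v_T\le v''$ on a volume of at least $h^{-C}$ in each deficient cell. For some constant $C_1$, every realization therefore satisfies
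$$|\{x\in S:v_T(x)\le v''\}|\ge2Vh^{-C_1}.$$

Let $s^2=2(C_1+1)v''\log h$ and $U=\{x\in S:v_T(x)\le v'',\ |\mu_T(x)|\le s\}$. By (2), for each $x$,
$$P\big(v_T(x)\le v'',\ |\mu_T(x)|>s\big)\le2h^{-C_1-1}.$$
Markov's inequality gives $|U|\ge Vh^{-C_1}$ with probability at least $1-2/h$. We work on this $\mathcal F_T$-measurable event.

We have $s^2=O(\log h)$ and $hs=O(\sqrt{\log m\log h})=o(\log m)$. By (3) and (5), for $x\in U$,
$$-\log P_T(x)\le\frac{(h+s)^2}{2(1-v'')}+O(\log h)=\frac{1-v_*}{1-v''}\log V+o(\log m)\le\log V-\frac\delta2\log m+o(\log m).$$
It follows that $\int_UP_T\ge m^{\delta/3}$. Given $\mathcal F_T$, there are two cases.

- If $U\subseteq\hat L$, accuracy requires $|H\cap U|=0$. By Lemma 5 and Chebyshev's inequality, this has conditional probability at most $Cm^{-\delta/3}$.
- Otherwise, accuracy requires $f\ge h-2$ at every point of the nonempty set $U\setminus\hat L$. This has conditional probability at most $\Psi(h-2-s)$.

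Both bounds tend to zero. ∎

Call $T^*$ a *sharp threshold* if, for every fixed $\delta\in(0,1)$, the best probability of a $2\epsilon$-accurate output tends to zero at budget $(1-\delta)T^*$ and to one at budget $(1+\delta)T^*$.

**Corollary 1.**

*(i) For fixed $v$, the limit $n(v)=\lim_{\ell\to\infty}N(v)/V$ exists in $(0,\infty)$. For all but countably many $\gamma>1$, the sharp threshold when $V=p^{-\gamma+o(1)}$ is $n(1-1/\gamma)\,V$.*

*(ii) If (E) holds and $\log m=o(h^2)$, the sharp threshold is*
$$\frac{\theta_dV}{\omega_d}\left(\frac{2b}{\log(1/v_*)}\right)^{d/\alpha}=o(V).$$
*Without an initial design, Algorithm 1 uses at most $2^d/\theta_d+o_P(1)$ times this number of queries.*

*Proof.* (i) Cover a large cube by translates of a smaller one and repeat its optimal design in each. Adding points only increases explained variance, so $N(v)/V$ converges to its infimum over $\ell$. This is positive by Lemma 3. The function $n$ is monotone, so it has at most countably many discontinuities. Apply Theorem 1 with $v_*\to1-1/\gamma$.

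(ii) Here $v_*\to0$. Combine Theorem 1 with Lemma 3 and Lemma 6(i). ∎

For the F1-score it is enough to find most of $H$. The relevant length is the radius $r_h$ defined by
$$\kappa(r_h)=1/h,$$
so that $r_h\sim(b^{-1}\log h)^{1/\alpha}$ under (E). At this distance, a peak of height $h$ shifts the mean of $f$ by one prior standard deviation.

**Theorem 2.** *Assume (K), (E) and (4). Fix $\lambda>0$ and let $T\sim\lambda V/(\omega_dr_h^d)$.*

*(a) Over all algorithms with budget $T$,*
$$\sup E[F_1]\longrightarrow\frac{2\,\Gamma_d(\lambda)}{1+\Gamma_d(\lambda)}.$$
*Algorithm 1 attains this limit with suitable $X_0$, $D$ and $\epsilon\to0$. The limit equals one exactly when $\lambda\ge\theta_d$.*

*(b) If $\lambda>2^d$, the published C2LSE algorithm has $E[F_1]\ge1-C\epsilon-o(1)$, at this budget and at any larger one.*

*Proof.* Write $\psi(u)=2u/(1+u)$. By Lemma 5, $|H|/m\to1$ in $L^2$.

**No algorithm exceeds the limit.** Fix $\delta>0$ and let $R=(1+\delta)r_h$. By (E), $\kappa(R)^2\le h^{-2-2\chi}$ for some $\chi>0$. Put $v=h^{-2-\chi}$ and $G=\{x\in S:v_T(x)\ge v\}$. By Lemma 1(iv), the part of $G$ farther than $R$ from all queries has volume at most $CVh^{-\chi}$. Every realization therefore satisfies
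$$|G|\le(\Gamma'+o(1))V,\qquad\text{where }\Gamma'=\Gamma_d(\lambda(1+2\delta)^d).$$

We next show that choosing $G$ adaptively does not let it capture a larger share of $H$. Fix $x$, and let $\rho$ be the largest $t\le T$ with $v_t(x)<v$. This is a stopping time, because $v_{t+1}(x)$ is $\mathcal F_t$-measurable and nondecreasing in $t$. Since $E\mu_\rho(x)^2=Ev_\rho(x)\le v$,
$$\frac{h-\mu_\rho(x)}{\sigma_\rho(x)}=h+o_P(1/h).$$
By (3), $P_\rho(x)/p\to1$ in probability. As $EP_\rho(x)=p$, we obtain
$$E|P_\rho(x)-p|=2E(p-P_\rho(x))_+=o(p),$$
uniformly in $x$ and in the algorithm.

The event $\{x\in G\cup\hat H\}=\{\rho<T\}\cup\{\rho=T,\ x\in\hat H\}$ belongs to $\mathcal F_\rho$. Conditioning on $\mathcal F_\rho$ and integrating over $x$ gives
$$E|H\cap\hat H|\le p\,E|G\cup\hat H|+o(m).$$
Outputs with $|\hat H|>\sqrt p\,V$ contribute at most $2E|H|/(\sqrt p\,V)=2\sqrt p$ to $E[F_1]$, so we may replace them by the empty set. Then $E|H\cap\hat H|\le(\Gamma'+o(1))m$. Finally, $F_1\le\psi(|H\cap\hat H|/|H|)$, and $\psi$ is increasing and concave. Thus $E[F_1]\le\psi(\Gamma')+o(1)$. Let $\delta\downarrow0$ and use Lemma 2.

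**Error of Algorithm 1.** For the analysis only, set $\bar v=h^{-2}\log^2h$ and $\beta=h/\sqrt{1-\bar v}$, and let $\tau$ be the associated stopping time. By (3), $\Psi(\beta)=o(p)$. We claim that if $P(\tau\le T)\to1$, then
$$E|\hat H\,\triangle\,(H\cap D)|\le(C\epsilon+o(1))\,m.\tag{6}$$

Let $e_t=\min(P_t,1-P_t)$, which is a supermartingale at each $x$. For $x\in D$, the conditional probability of a wrong label is at most $e_T(x)/\Psi(\beta_0)$. Indeed, the label is a most probable one unless $1/2<P_T(x)\le\Phi(\beta_0)$, and in that case $e_T(x)\ge\Psi(\beta_0)$. Optional stopping gives
$$E\int_De_T\le E\int_De_\tau+E\big[|H|\,\mathbf 1\{\tau>T\}\big].$$
The last term is $o(m)$ by Cauchy–Schwarz.

At time $\tau$, put $z=|\mu_\tau(x)-h|/\sigma_\tau(x)$ for $x\in D$. Either $z>\beta$, so that $e_\tau(x)\le\Psi(\beta)$, or $\sigma_\tau(x)<\epsilon/h$. In the second case, (3) gives
$$P\big(|f(x)-h|\le\epsilon/h\mid\mathcal F_\tau\big)\ge\Psi(z)-\Psi(z+1)\ge\Psi(z)/3=e_\tau(x)/3.$$
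Therefore $Ee_\tau(x)\le\Psi(\beta)+3P(|f(x)-h|\le\epsilon/h)\le(C\epsilon+o(1))p$. This proves (6).

**Proof of (b).** By (E), $r(u\bar v)\sim r_h$ for every fixed $u>0$. Lemma 6(i) with $\delta=1$ and Lemma 3 give $\tau\le(2^d+o_P(1))V/(\omega_dr_h^d)$. So (6) holds with $D=S$. Conclude from $1-F_1\le|\hat H\triangle H|/|H|$ and $P(|H|\ge m/2)\to1$.

**Attainment in (a).** Fix $0<\lambda'<\lambda$, and put $R=r(2(1+\sigma^2)\bar v)\sim r_h$. Choose $X_0$ with at most $\lambda'V/(\omega_dR^d)$ points whose $R$-balls cover a fraction $\Gamma_d(\lambda')+o(1)$ of $S$. Let $D$ be the covered part, and take $\epsilon=1/h$.

By Lemma 1(i), $v_{X_0}\ge2\bar v$ on $D$, so Lemma 6(ii) gives $P(\tau\le T)\to1$. By (6) and Lemma 5, both $|\hat H|/m$ and $|H\cap\hat H|/m$ tend to $\Gamma_d(\lambda')$ in probability. Hence $E[F_1]\to\psi(\Gamma_d(\lambda'))$. Let $\lambda'\uparrow\lambda$ sufficiently slowly. ∎

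## 5 Comparison with the Baselines

Under (E), Theorem 2 shows that C2LSE reaches an F1-score near one with $O(V/(\log h)^{d/\alpha})$ queries. We compare it with two baselines. A *passive* design is chosen independently of $f$ and the noise; examples are grids and maximum-variance sampling. *Straddle* with multiplier $\beta\ge0$ queries a maximizer over $S$ of
$$\mathrm{str}_t(x)=\beta\sigma_t(x)-|\mu_t(x)-h|.$$
Its standard form uses $\beta=1.96$.

**Theorem 3.** *Assume (K) and (4), and fix $\eta\in(0,1)$. In each of the following cases $E[F_1]\to0$, whatever estimate $\hat H$ is formed from the data:*

*(a) a passive design with $T=o(h^2V)$;*

*(b) Straddle with $\beta\ge(1+\eta)h$ and $T=o(V)$;*

*(c) Straddle with $\beta\le(1-\eta)h$ and any budget $T=V^{O(1)}$, for a Matérn or squared exponential kernel.*

*Proof.* Fix $\delta\in(0,1)$ and let $J=\{x\in S:P_T(x)\ge\delta\}$. It suffices to prove $|H\cap J|=o_P(m)$ for every $\delta$. Indeed,
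$$F_1\le\frac{2|H\cap J|}{|H|}+\frac{2|(H\cap\hat H)\setminus J|}{|\hat H|},$$
and the last term has conditional mean at most $2\delta$.

For (a) and (b) we use the following bound. If $x\in J$ and $\sigma_T(x)\ge\Lambda/h$, then the posterior probability of $f(x)>h+\Lambda/h$ is at least $\Psi(\Psi^{-1}(\delta)+1)$. Taking expectations and using (3),
$$E|J\cap\{\sigma_T\ge\Lambda/h\}|\le CV\Psi(h+\Lambda/h)\le Ce^{-\Lambda}m.\tag{7}$$

**(a)** Let $\Lambda\to\infty$ sufficiently slowly. By Lemma 1(i), $\sigma_T^2\ge1/(1+I_X)$, so $\{\sigma_T<\Lambda/h\}$ has volume at most $CT\Lambda^2/h^2=o(V)$. This set is independent of $f$, so it meets $H$ in expected volume $o(m)$. Now apply (7).

**(b)** We have $\int_Sv_t\le CT$ for $t\le T$, and $\int_S\mu_t^2$ is a submartingale with mean at most $CT$. By Doob's inequality, with probability tending to one, $\max_{t\le T}\int_S(v_t+\mu_t^2)\le\sqrt{TV}=o(V)$.

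On this event, at every step some point has score at least $\beta(1-o(1))-h-o(1)\ge c\beta$. Every query then has $\sigma_t(x_{t+1})\ge c$. By Lemma 1(iii), each cell receives at most $C$ queries. Hence $I_X\le C$ and $\sigma_T\ge c$ on all of $S$. Apply (7) with $\Lambda=\sqrt h$.

**(c)** Call a cell *hot* if $\mu_t(x)\ge\eta h/2$ for some $t\le T$ and some $x$ in it. Outside the hot cells, $\mathrm{str}_t\le-\eta h/2$ at all times. Join two hot cells if their distance is at most $2h^5$, and call the connected components *clusters*. We show that clusters are small and that Straddle resolves at most one of them.

*Step 1: clusters have bounded size.* Let $n=2^j$, and fix net points $z_1,\dots,z_n$ from distinct cells. Let $\rho_i$ be the first time that $\mu_t(z_i)\ge\eta h/3$. The martingale $Z_t=\sum_i\mu_{t\wedge\rho_i}(z_i)$ has
$$\langle Z\rangle_T=\sum_{t\le T}\Big(\sum_{i:\rho_i\ge t}g_t(z_i)\Big)^2.$$
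By (1) and (K), every realization and every index set $\mathcal I$ satisfy
$$\sum_{t\le T}\Big(\sum_{i\in\mathcal I}g_t(z_i)\Big)^2\le\sum_{i,i'\in\mathcal I}k(z_i,z_{i'})\le C_2\,\#\mathcal I,$$
where $C_2$ depends only on $\kappa$ and $d$.

We now use the dyadic argument of Rademacher and Menshov. Sort the indices by decreasing $\rho_i$. Each set $\{i:\rho_i\ge t\}$ is an initial segment, hence a disjoint union of at most $j+1$ dyadic blocks. The sizes of all dyadic blocks add up to $(j+1)n$. Cauchy–Schwarz therefore gives $\langle Z\rangle_T\le C_2(j+1)^2n$. By (2),
$$P(\rho_i\le T\text{ for all }i)\le P(Z_T\ge n\eta h/3)\le\exp\Big(-\frac{n\eta^2h^2}{18C_2(j+1)^2}\Big).$$

A regular hot cell contains a net point whose mean reaches $\eta h/3$. There are at most $C_nVh^{Cn}=\exp(\log V+o(h^2))$ ways to choose $n$ cells connected at range $2h^5$, with one net point in each. Since $\log V=O(h^2)$, we can fix $n$ so large that the union bound tends to zero. With probability tending to one, every cluster then has fewer than $n$ cells.

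*Step 2: distant queries have negligible effect.* We claim that, for every design of size $t\le T$,
$$|k_t(x,y)|\le CT\exp(-\|x-y\|/h^2).\tag{8}$$
We use the conjugation method of Combes and Thomas (1973). For $a\in\mathbb R^d$ with $\|a\|=h^{-2}$, put $k^a(x,y)=e^{a\cdot(x-y)}k(x,y)$. This function is uniformly bounded. If $K^a$ is its matrix on the design $X$, then
$$e^{a\cdot(x-y)}k_t(x,y)=k^a(x,y)-k^a(x,X)(K^a+\sigma^2I)^{-1}k^a(X,y).$$
Let $\hat k$ be the spectral density, continued analytically. For real $u\in\mathbb R^t$,
$$u^\top K^au=\int\Big|\sum_lu_le^{\mathrm iw\cdot x_l}\Big|^2\operatorname{Re}\hat k(w+\mathrm ia)\,dw.$$

- For a Matérn kernel, $\hat k(w+\mathrm ia)\propto(b^2+\|w\|^2-\|a\|^2+2\mathrm i\,a\cdot w)^{-\nu-d/2}$. Its argument is $O(\|a\|)$ uniformly in $w$, so its real part is positive.
- For the squared exponential kernel, $\operatorname{Re}\hat k(w+\mathrm ia)\propto e^{(\|a\|^2-\|w\|^2)/(4b)}\cos(a\cdot w/(2b))$. This is negative only when $\|w\|>\pi bh^2$, so $u^\top K^au\ge-Te^{-ch^4}\|u\|^2$.

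Since $\log T=O(h^2)$, in both cases $u^\top(K^a+\sigma^2I)u\ge\sigma^2\|u\|^2/2$. Thus $\|(K^a+\sigma^2I)^{-1}\|\le2/\sigma^2$. Taking $a$ in the direction of $x-y$ proves (8).

By (1), $|\mu_t-\mu_{t-1}|=|g_t\xi_t|$ and $|\sigma_t-\sigma_{t-1}|\le|g_t|$. So the $t$th query changes the score at distance more than $h^5$ by at most
$$\iota_t=CTe^{-h^3}(h+|\xi_t|).$$
As $E\sum_{t\le T}\iota_t\to0$, we may assume that this sum is at most one.

*Step 3: at most one cluster is resolved.* Let $L_t=-\eta h/2+\sum_{i\le t}\iota_i$. We show by induction that, at each time $t$, at most one cluster contains a score above $L_t$. At $t=0$ all scores are at most $-\eta h$.

Each query is within $h^5$ of at most one cluster. If no cluster exceeds $L_t$, at most one can therefore exceed $L_{t+1}$. If one cluster exceeds $L_t$, then Straddle's next query lies in it, and all other clusters stay at or below $L_{t+1}$. This completes the induction.

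Outside a single cluster we thus have $\mathrm{str}_T\le-\eta h/3$, and so $|\mu_T-h|\ge\eta h/3$. We check that $\mu_T<h$ there. Suppose that a point of another cluster had $\mu_T>h$. Move from it along a segment towards a cell that is not hot, which exists by Step 1, until $\mu_T$ first equals $h$. This path stays in hot cells, hence in the same cluster. That contradicts $|\mu_T-h|\ge\eta h/3$.

Consequently $P_T\le\Psi(\eta h/3)<\delta$ outside a single cluster. With probability tending to one, $|J|\le n=o(m)$. ∎

**Remark.** Part (c) makes precise the trapping that Ngo et al. (2023) reported. Once Straddle finds a boundary, the score there is nonnegative, while unexplored points score about $\beta-h<0$. C2LSE escapes because unexplored points have acquisition value about $1/h$, and the value at a boundary falls below this once $\sigma_t<\epsilon/h$.

## 6 Conclusion

For a rare superlevel set, almost the whole cost of active LSE lies in screening, and screening does not benefit from adaptivity to first order. Adaptivity serves to make the remaining work negligible. This gives the critical explained variance $\log m/\log V$, the sphere covering constant and the exact F1 curve. C2LSE screens at the right scale on its own, while passive designs and standard Straddle fail even at much larger budgets.

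The results are asymptotic. They assume a fixed dimension, positive noise and a correctly specified prior, and $r_h$ grows slowly. They identify a mechanism consistent with the experiments of Ngo et al., but do not predict the numbers in them. We have not determined the exact constant of C2LSE without an initial design, or the behaviour of Straddle when $\beta/h\to1$.

## References

- R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
- F. Bachoc, T. Cesari and S. Gerchinovitz. The sample complexity of level set approximation. *AISTATS*, 2021.
- I. Bogunovic, J. Scarlett, A. Krause and V. Cevher. Truncated variance reduction: a unified approach to Bayesian optimization and level-set estimation. *NeurIPS*, 2016.
- B. Bryan, J. Schneider, R. Nichol, C. Miller, C. Genovese and L. Wasserman. Active learning for identifying function threshold boundaries. *NeurIPS*, 2005.
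- R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2014.
- J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.
- B. Echard, N. Gayton and M. Lemaire. AK-MCS: an active learning reliability method combining Kriging and Monte Carlo simulation. *Structural Safety*, 33, 2011.
- A. Gotovos, N. Casati, G. Hitz and A. Krause. Active learning for level set estimation. *IJCAI*, 2013.
- J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, 2011.
- H. Ishibashi, K. Matsui, K. Kutsukake and H. Hino. An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. arXiv:2503.20272, 2025.
- M. E. Johnson, L. M. Moore and D. Ylvisaker. Minimax and maximin distance designs. *Journal of Statistical Planning and Inference*, 26, 1990.
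- R. Kershner. The number of circles covering a set. *American Journal of Mathematics*, 61, 1939.
- M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60, 2014.
- B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak and L. Jain. Nearly optimal algorithms for level set estimation. *AISTATS*, 2022.
- G. Ngo, D. Nguyen, D. Phan-Trong and S. Gupta. Active level set estimation for continuous search space with theoretical guarantee. *ACML*, 2023. arXiv:2402.16237.
- S. Shekhar and T. Javidi. Multiscale Gaussian process level set estimation. *AISTATS*, 2019.
- Y. Zheng, H. Wang, W. Wang and S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling. arXiv:2611.13489, 2026.
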